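# GRADIENT MEMORY IN FIXED POINT OPTIMIZATION ALGORITHMS FOR NETWORKED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Iiduka's distributed fixed point optimization algorithms, each user moves along a weighted sum of its past gradients, the conjugate gradient direction, and then applies a private firmly nonexpansive mapping. The original analysis makes the weight of the past vanish. This paper asks which memories the users can afford to keep.

We first consider the incremental method without anchors, with a constant step size and smooth convex objectives, one of them strongly convex. Each user averages its gradients with fixed nonnegative weights of finite mean delay. We prove that some step size guarantees convergence, however many memoryless users join the ring, if and only if all the weight sequences are subharmonic away from zero for one common symmetric random walk. In that case we find the exact step-size threshold.

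We then return to the anchored incremental and broadcast algorithms, with bounded iterates and power-law step sizes normalized by the total weight of the memory. For arbitrary private monotone conjugate gradient parameters in $[0,1]$, the objective values converge to the optimum, and the iterates converge weakly if the solution is unique. When the parameters equal $1$, differentiability is unnecessary, but the anchors cannot in general be removed.

**Key words.** conjugate gradient direction, distributed optimization, incremental gradient method, nonexpansive mapping, subharmonic sequence, Zames–Falb multiplier

**AMS subject classifications.** 47H09, 65K05, 90C25, 93D10

## 1. Introduction

This paper concerns distributed algorithms for the problem

$$\text{minimize } f(x):=\sum_{i\in I}f^{(i)}(x)\ \text{ subject to } x\in\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big),\tag{1.1}$$

where user $i\in I:=\{1,\dots,K\}$ privately holds a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$. In the incremental algorithm of Iiduka [8], the users form a ring, with $x^{(0)}_{n+1}:=x_n^{(K)}$, and compute

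$$\begin{cases}d_n^{(i)}:=-\nabla f^{(i)}\big(x_n^{(i-1)}\big)+\beta_nd_{n-1}^{(i)},\\ x_n^{(i)}:=\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}\big(x_n^{(i-1)}+\lambda_nd_n^{(i)}\big).\end{cases}\tag{1.2}$$

Here $x^{(i)}$ is a Halpern-type anchor and $d_n^{(i)}$ is the conjugate gradient direction of Iiduka and Yamada [9].

The direction $d_n^{(i)}$ is a weighted sum of all the gradients that user $i$ has seen. The analyses in [8, 9] assume $\beta_n\to0$ and treat the old gradients as an error term. We ask the following question.

*Which memories of past gradients can the users keep, given that none of them knows what the others do to the iterate?*

Without constraints, much is known. For $K=1$, $T^{(1)}=\mathrm{Id}$, $\alpha_n=0$, and constant parameters, (1.2) is the heavy-ball method. It converges for $\lambda L<2(1-\beta)$, where $L$ is the Lipschitz constant of the gradient [6], and it can cycle for other parameters [7]. Longer memories are studied in [14], and convex kernels are a classical stability hypothesis for scalar delay equations [12].

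Constraints change the situation, because $d_n^{(i)}$ is no longer a multiple of the displacement. The mappings may rotate the iterate until the old gradients point the wrong way. The closest constrained result known to us is that of Alacaoglu, Malitsky, Mertikopoulos, and Cevher [1]. They prove regret bounds for a single projection and a constant $\beta<1$, with constants that blow up as $\beta\to1$.

This paper gives two answers.

(I) For constant step sizes and smooth convex objectives, one of them strongly convex, we characterize the nonnegative memories of finite mean delay that are safe on rings of every size (Theorem 3.1). If the users' weights are subharmonic for a common symmetric random walk, the step-size threshold is the one already imposed by rotations of the plane. Otherwise no positive step size is safe. For example, giving weight $t$ to the previous gradient and $1-t$ to the current one allows all step sizes below $2/L$ when $t\le1/3$, and none when $t>1/3$. Two memories that are each safe can be unsafe together.

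(II) For bounded iterates and normalized power-law step sizes, algorithm (1.2) and its broadcast version solve (1.1) with any monotone parameters $\beta_n^{(i)}\in[0,1]$, chosen privately by the users (Theorem 4.1). A user may take $\beta_n^{(i)}\equiv1$ and forget nothing, in which case its objective may be nonsmooth. This can fail without the anchors (Proposition 4.1).

Several of our tools have a history. The quadratic form in Subsection 3.1 is a symmetric Zames–Falb multiplier [15]; see [11] for such multipliers in optimization. Kharitenko and Scherer [10] used duality to turn the absence of a multiplier into a destabilizing nonlinearity, for a loop with one gradient block. Symmetric cycles play a similar role in [7]. Our loops contain several gradient blocks together with arbitrary nonexpansive mappings, which is what leads to the common random walk. The averaged linearizations in Section 4 come from dual averaging [13].

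Section 2 collects assumptions and standard facts. Sections 3 and 4 prove (I) and (II). Section 5 gives examples, and Section 6 lists open questions.

## 2. Assumptions, Problem Formulation, and Preliminaries

A mapping $T$ is *firmly nonexpansive* if $\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0$ for all $x,y$. It is a *strict contraction* if it has a Lipschitz constant less than $1$.

**Assumption 2.1.**

(A1) The mappings $T^{(i)}\colon H\to H$ are firmly nonexpansive and have a common fixed point.

(A2) The functions $f^{(i)}\colon H\to\mathbb R$ are convex and Lipschitz continuous on bounded sets.

(A3) Problem (1.1) has a solution. Its optimal value is denoted by $f^\star$.

The next two propositions are standard, as is the demiclosedness of $\mathrm{Id}-T$ for nonexpansive $T$; see [3].

**Proposition 2.1.** *Let $g\colon H\to\mathbb R$ be convex with an $L$-Lipschitz gradient.*

(i) $g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\frac1{2L}\|\nabla g(y)-\nabla g(x)\|^2$ *for all $x,y$.*

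(ii) *If $0<\mu L<2$, then $\mathrm{Id}-\mu\nabla g$ is nonexpansive. It is a strict contraction if $g$ is also strongly convex.*

(iii) *If $g\ge0$, then $\|\nabla g\|^2\le2Lg$.*

**Proposition 2.2** (Kirszbraun–Valentine). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant. A firmly nonexpansive mapping on a subset has a firmly nonexpansive extension.*

**Proposition 2.3.** *Suppose that real sequences satisfy $a_n\le(1-t_n)a_{n-1}+t_nb_n$ with $t_n\in[0,1]$ for large $n$, and that $\sum_nt_n=\infty$. Then $\limsup a_n\le\limsup b_n$.*

*Proof.* If $b>\limsup b_n$, then $(a_n-b)_+\le(1-t_n)(a_{n-1}-b)_+$ for large $n$. □

## 3. Incremental Fixed Point Optimization Algorithm with General Memories

A *memory* is a sequence $h=(h_k)_{k\in\mathbb Z}$ of nonnegative numbers with $h_k=0$ for $k<0$, $\sum_kh_k=1$, and $\sum_kkh_k<\infty$. We write $\hat h(\omega):=\sum_kh_ke^{-\mathrm ik\omega}$. The *trivial* memory has $h_0=1$.

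**Algorithm 3.1** (Incremental Algorithm with Memories).

Step 0. Fix $\mu>0$ and $x_0\in H$, and put $n:=0$. User $i$ chooses a memory $h^{(i)}$.

Step 1. With $x_n^{(0)}:=x_n$, the users compute in turn

$$x_n^{(i)}:=T^{(i)}\Big(x_n^{(i-1)}-\mu\sum_{k=0}^nh_k^{(i)}\nabla f^{(i)}\big(x_{n-k}^{(i-1)}\big)\Big)\qquad(i=1,\dots,K).$$

Step 2. Set $x_{n+1}:=x_n^{(K)}$, increase $n$ by one, and return to Step 1.

**Assumption 3.1.** *Each $f^{(i)}$ has an $L^{(i)}$-Lipschitz gradient, where $L^{(i)}>0$, and at least one $f^{(i)}$ is strongly convex.*

If all memories are trivial and $\mu L^{(i)}<2$, then one round is a strict contraction. In that case $x_n^{(i)}\to z^{(i)}$, where the points $z^{(i)}$ are uniquely determined by

$$z^{(i)}=T^{(i)}\big(z^{(i-1)}-\mu\nabla f^{(i)}(z^{(i-1)})\big)\quad(i\in I),\qquad z^{(K)}=z^{(0)}.\tag{3.1}$$

As usual with a constant step size, these points need not solve (1.1) exactly. The question in this section is which memories preserve this convergence.

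**Definition 3.1.** Memories $h^{(1)},\dots,h^{(m)}$ are *compatible* if there is a probability distribution $(p_j)_{j\ge1}$ such that

$$h_k^{(i)}\le\sum_{j\ge1}p_j\,\frac{h_{k-j}^{(i)}+h_{k+j}^{(i)}}2\qquad(1\le i\le m,\ k\ge1).\tag{3.2}$$

The inequality is automatic for $k<0$. Thus (3.2) says that every $h^{(i)}$ is subharmonic on $\mathbb Z\setminus\{0\}$ for the random walk that takes each of the steps $\pm j$ with probability $p_j/2$. For a member $h$ of a compatible family, put

$$\Lambda(h):=2\min_\omega\operatorname{Re}\frac1{\hat h(\omega)}.$$

Lemma 3.1 shows that this is well defined and that $0<\Lambda(h)\le2$.

**Theorem 3.1.**

(i) *Suppose that Assumptions 2.1 and 3.1 hold, that $h^{(1)},\dots,h^{(K)}$ are compatible, and that $\mu L^{(i)}<\Lambda(h^{(i)})$ for all $i$. Then Algorithm 3.1 satisfies*
$$\sum_n\big\|x_n^{(i)}-z^{(i)}\big\|^2<\infty\qquad(i\in I).$$
*In place of* (A1) *and* (A3), *it suffices that the $T^{(i)}$ be nonexpansive.*

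(ii) *Let memories $h^{(1)},\dots,h^{(m)}$ and positive numbers $\mu,L^{(1)},\dots,L^{(m)}$ be given. Suppose that the memories are not compatible, or that they are compatible and $\mu L^{(i)}>\Lambda(h^{(i)})$ for some $i$. Then there exist $K>m$, a finite-dimensional $H$, a point $x_0$, and data satisfying Assumptions 2.1 and 3.1, with these constants $L^{(i)}$ and with $f^{(i)}=0$ for $i>m$, for which $(x_n)$ does not converge.*

The trivial memory satisfies (3.2) for every $p$ and has $\Lambda=2$. Part (i) therefore allows any number of additional memoryless users with $\mu L^{(i)}<2$, and (ii) is its converse apart from the case $\mu L^{(i)}=\Lambda(h^{(i)})$.

In (ii), $K$ depends on the given data, including $\mu$. The proof also gives an example with $K=m$ if $T^{(m)}$ is allowed to be a strict contraction that is not firmly nonexpansive.

### 3.1. Proof of Theorem 3.1(i)

Fix $p$ as in (3.2). Write $\ell^2:=\ell^2(\mathbb Z;H)$, with norm $\|\cdot\|_2$, and let $*$ denote convolution. Define

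$$(My)_n:=\sum_jp_j(2y_n-y_{n-j}-y_{n+j}),\qquad \hat M(\omega):=2\sum_jp_j(1-\cos j\omega),$$

$$\mathcal E(y,y'):=\sum_jp_j\sum_n\langle y_n-y_{n-j},y'_n-y'_{n-j}\rangle=\sum_n\langle(My)_n,y'_n\rangle,$$

and $\mathcal E(y):=\mathcal E(y,y)$. The form $\mathcal E$ is shift invariant, has Fourier symbol $\hat M$, and satisfies $0\le\mathcal E(y)\le4\|y\|_2^2$. Applying a nonexpansive mapping to every term of $y$ does not increase $\mathcal E(y)$. Condition (3.2) reads $(Mh)_k\le0$ for $k\ne0$, and we always have $\sum_k(Mh)_k=0$.

**Lemma 3.1.** *Let $h$ be a memory satisfying (3.2).*

(i) *We have $h_0>h_k$ for $k\ne0$, and $\hat h(\omega)=1$ whenever $\hat M(\omega)=0$.*

(ii) *We have $\operatorname{Re}\hat h\ge h_0/2$ and $h_0\le\Lambda(h)\le2$.*

(iii) *The number $\max_\omega|1-t\hat h(\omega)|$ is less than $1$ for $0<t<\Lambda(h)$ and greater than $1$ for $t>\Lambda(h)$.*

*Proof.* (i) Let $d:=\gcd\{j:p_j>0\}$. Take a residue class modulo $d$ on which $h$ is not identically zero, and let $k$ be the largest maximizer of $h$ in this class. Whenever $p_j>0$, we have $h_{k+j}<h_k$ and $h_{k-j}\le h_k$. Hence $(Mh)_k>0$, which forces $k=0$.

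Thus $h$ is supported on $d\mathbb Z$ and has a strict maximum at $0$. The zeros of $\hat M$ form the set $(2\pi/d)\mathbb Z$, on which $\hat h=1$.

(ii) Since $-(Mh)_{-j}\ge p_jh_0$ for $j\ge1$,

$$\hat M(\omega)\operatorname{Re}\hat h(\omega)=-\sum_{k\ne0}(Mh)_k(1-\cos k\omega)\ge\frac{h_0}2\hat M(\omega).$$

The zeros of $\hat M$ are isolated, so continuity gives $\operatorname{Re}\hat h\ge h_0/2$. The bounds on $\Lambda(h)$ follow from $|\hat h|\le1$ and $\hat h(0)=1$.

(iii) Use $|1-t\hat h|^2=1-t|\hat h|^2\big(2\operatorname{Re}(1/\hat h)-t\big)$. □

The next lemma shows that a gradient step with memory dissipates $\mathcal E$.

**Lemma 3.2.** *Let $h$ satisfy (3.2), and let $0<\mu L<\Lambda(h)$. Let $\bar f$ be convex with an $L$-Lipschitz gradient, with $\bar f(0)=0$ and $\nabla\bar f(0)=0$. Then there is $c>0$ such that, for all $y\in\ell^2$ and $g_n:=\nabla\bar f(y_n)$,*

$$\mathcal E(y-\mu\,h*g)\le\mathcal E(y)-c\,\mathcal E(g).$$

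*Proof.* We have $g\in\ell^2$ and $\sum_n\bar f(y_n)<\infty$. Put

$$C_k:=\sum_n\langle g_n,\,y_{n+k}-g_{n+k}/L\rangle.$$

Apply Proposition 2.1(i) to $y_n$ and $y_{n+k}$, and sum over $n$. The function values cancel, and $\frac12\sum_n\|g_{n+k}-g_n\|^2=\sum_n\langle g_n,g_n-g_{n+k}\rangle$. This gives $C_k\le C_0$. Therefore

$$\mathcal E(h*g,\,y-g/L)=\sum_k(Mh)_kC_k=\sum_{k\ne0}(Mh)_k(C_k-C_0)\ge0.$$

It follows that

$$\begin{aligned}\mathcal E(y-\mu\,h*g)&\le\mathcal E(y)-\frac{2\mu}L\mathcal E(h*g,g)+\mu^2\mathcal E(h*g)\\&=\mathcal E(y)+L^{-2}\big[\mathcal E(g-\mu L\,h*g)-\mathcal E(g)\big].\end{aligned}$$

By Parseval's identity and Lemma 3.1(iii), $\mathcal E(g-\mu L\,h*g)\le q^2\mathcal E(g)$ with $q:=\max_\omega|1-\mu L\hat h(\omega)|<1$. □

*Proof of Theorem 3.1(i).* Since $\mu L^{(i)}<2$, the points in (3.1) exist. Center the data at these points:

$$\begin{aligned}\bar g^{(i)}(x)&:=\nabla f^{(i)}(z^{(i-1)}+x)-\nabla f^{(i)}(z^{(i-1)}),\\ \bar T^{(i)}(x)&:=T^{(i)}\big(z^{(i-1)}-\mu\nabla f^{(i)}(z^{(i-1)})+x\big)-z^{(i)}.\end{aligned}$$

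Both mappings vanish at $0$, and we apply them to sequences term by term. For $y\in\ell^2$ and $r=(r^{(i)})\in(\ell^2)^K$, define $\Psi_r(y):=y^{(K)}$ by

$$y^{(0)}:=y,\qquad g^{(i)}:=\bar g^{(i)}(y^{(i-1)}),\qquad y^{(i)}:=\bar T^{(i)}\big(y^{(i-1)}-\mu\,h^{(i)}*g^{(i)}+r^{(i)}\big).\tag{3.3}$$

Each stage is $3$-Lipschitz on $\ell^2$. Hence $\|\Psi_r(y)-\Psi_0(y)\|_2\le3^K\sum_i\|r^{(i)}\|_2$.

First take $r=0$, and put $\Gamma:=\sum_i\mathcal E(g^{(i)})$. Lemma 3.2 gives $c>0$ with

$$\mathcal E(\Psi_0(y))\le\mathcal E(y)-c\,\Gamma.\tag{3.4}$$

Proposition 2.1(ii) gives $\rho_0<1$ with

$$\|\Psi_0(y)\|_2\le\rho_0\|y\|_2+\mu\sum_i\|g^{(i)}-h^{(i)}*g^{(i)}\|_2.$$

By Lemma 3.1(i) and compactness of the circle, for every $\eta>0$ there is $C_\eta$ with $|1-\hat h^{(i)}|^2\le\eta^2+C_\eta^2\hat M$. Consequently,

$$\|g^{(i)}-h^{(i)}*g^{(i)}\|_2\le\eta\|g^{(i)}\|_2+C_\eta\Gamma^{1/2}.$$

Since $\mu\|g^{(i)}\|_2\le2\cdot3^K\|y\|_2$, a small $\eta$ yields $\rho\in(0,1)$ and $C>0$ with $\|\Psi_0(y)\|_2\le\rho\|y\|_2+C\Gamma^{1/2}$. By convexity of the square,

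$$\|\Psi_0(y)\|_2^2\le\rho\|y\|_2^2+\frac{C^2}{1-\rho}\Gamma.\tag{3.5}$$

Put $\varepsilon:=c(1-\rho)/C^2$ and $\|y\|_*^2:=\mathcal E(y)+\varepsilon\|y\|_2^2$. This defines an equivalent shift-invariant norm on $\ell^2$. By (3.4) and (3.5),

$$\|\Psi_0(y)\|_*^2\le\|y\|_*^2-\varepsilon(1-\rho)\|y\|_2^2\le\theta^2\|y\|_*^2$$

for a constant $\theta<1$.

Now take $r_n^{(i)}:=\mu\nabla f^{(i)}(z^{(i-1)})\sum_{k>n}h_k^{(i)}$ for $n\ge0$, and $r_n^{(i)}:=0$ for $n<0$. These sequences are in $\ell^2$ because the memories have finite means. The sequences $x_n^{(i)}-z^{(i)}$, extended by zero to $n<0$, satisfy the recursion (3.3). Define

$$\mathcal F(y)_n:=\Psi_r(y)_{n-1}+\mathbf 1_{\{n=0\}}(x_0-z^{(0)}).$$

Then $\|\mathcal F(y)\|_*\le\theta\|y\|_*+C'$ for a constant $C'$, so the iterates $\mathcal F^N(0)$ are bounded in $\ell^2$.

The term $\mathcal F(y)_n$ depends only on the terms $y_l$ with $l<n$. By induction on $N$, we get $\mathcal F^N(0)_n=x_n-z^{(0)}$ for $0\le n<N$. Hence $\sum_n\|x_n-z^{(0)}\|^2<\infty$, and (3.3) gives the assertion for every user. □

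### 3.2. Proof of Theorem 3.1(ii)

We first show that a long ring can imitate any strict contraction. The construction is a damped, discrete version of the rotation in doubled dimension used by Alexander [2].

**Lemma 3.3.** *Let $S$ be a strict contraction of a Euclidean space $E$. There are finitely many firmly nonexpansive mappings of $E\times E$, with a common fixed point, whose composition sends $(x,0)$ to $(Sx,0)$ for all $x\in E$.*

*Proof.* After a translation, $S0=0$. Choose an integer $\nu\ge2$ so large that $S':=S/\cos^{2\nu}\theta$ is nonexpansive, where $\theta:=\pi/(2\nu)$. Put

$$G_l(x):=\cos^l\theta\,\big(\cos(l\theta)x,\ \sin(l\theta)S'x\big)\qquad(0\le l\le\nu).$$

For $1\le l\le\nu$, the differences $\Delta_l:=G_l(x)-G_l(y)$ satisfy

$$\langle\Delta_l,\Delta_{l-1}-\Delta_l\rangle=\cos^{2l-1}\theta\,\sin\theta\,\sin(l\theta)\cos(l\theta)\big(\|x-y\|^2-\|S'x-S'y\|^2\big)\ge0.$$

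Thus $G_{l-1}(x)\mapsto G_l(x)$ is well defined and firmly nonexpansive. Extend it by Proposition 2.2. These $\nu$ mappings send $(x,0)$ to $\cos^\nu\theta\,(0,S'x)$.

Follow them by the orthogonal projections onto $\{(\sin(l\theta)y,\cos(l\theta)y):y\in E\}$ for $l=1,\dots,\nu$. The result is $\cos^{2\nu}\theta\,(S'x,0)=(Sx,0)$. All the mappings fix the origin. □

**Lemma 3.4.** *Suppose that $h^{(1)},\dots,h^{(m)}$ are not compatible. Then there exist integers $1\le k_0<N$ and numbers $\sigma_k^{(i)}\ge0$ $(1\le k\le k_0)$ such that the periodizations $\bar h_k^{(i)}:=\sum_{l\in\mathbb Z}h_{k+lN}^{(i)}$ satisfy*

$$\sum_{i,k}\sigma_k^{(i)}\big(2\bar h_k^{(i)}-\bar h_{k-j}^{(i)}-\bar h_{k+j}^{(i)}\big)\ge2m+1\qquad(j\not\equiv0\bmod N).\tag{3.6}$$

*Proof.* Let $J:=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification. For $k\ge1$, define continuous functions on $J$ by

$$A_{i,k}(j):=2h_k^{(i)}-h_{k-j}^{(i)}-h_{k+j}^{(i)},\qquad A_{i,k}(\infty):=2h_k^{(i)}\ge0.$$

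Suppose that no finite nonnegative combination of these functions is strictly positive. Separating their cone from the open cone of strictly positive functions gives a probability measure $p$ on $J$ with $\int A_{i,k}\,dp\le0$ for all $i,k$.

If $p$ is concentrated at $\infty$, then all the memories are trivial. Otherwise the normalized restriction of $p$ to the integers satisfies (3.2). Both cases contradict incompatibility.

Hence some finite combination satisfies $\sum_{i,\,k\le k_0}\sigma_k^{(i)}A_{i,k}\ge2m+2$ on $J$. Let $N>2k_0$, $1\le j\le N/2$, $1\le k\le k_0$, and $l\in\{k,k-j,k+j\}$. Then

$$0\le\bar h_l^{(i)}-h_l^{(i)}\le\sum_{l'\ge N/2}h_{l'}^{(i)}.$$

For large $N$ this gives (3.6) for these $j$. Symmetry and periodicity give the remaining $j$. □

*Proof of Theorem 3.1(ii).* Let $T^{(1)}=\dots=T^{(m)}=\mathrm{Id}$. It suffices to find objectives on a Euclidean space $E$ and a strict contraction $S$ of $E$ such that the ring closed by $x_{n+1}:=S(x_n^{(m)})$ does not converge.

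Indeed, we then extend each objective to $E\times E$ by adding $\frac12L^{(i)}\|\cdot\|^2$ in the second variable. We replace $S$ by the mappings of Lemma 3.3, held by new users with zero objectives. Condition (A3) follows from strong convexity.

*Case 1: the memories are compatible and $\mu L^{(i)}>\Lambda(h^{(i)})$.* By Lemma 3.1(iii) and continuity, there is $\zeta\in\mathbb C$ with $|\zeta|<1$ for which

$$\kappa:=\zeta\Big(1-\mu L^{(i)}\sum_{k\ge0}h_k^{(i)}\zeta^k\Big)$$

has modulus greater than $1$. Take $E=\mathbb C$, $f^{(i)}(x)=\frac12L^{(i)}|x|^2$, all other objectives zero, $Sx=x/\kappa$, and $x_0=1$. If $(x_n)$ were bounded, then $Z:=\sum_nx_n\zeta^n$ would converge. The recursion would give $Z-1=Z$, which is impossible.

*Case 2: the memories are not compatible.* Take $N$ and $\sigma$ from Lemma 3.4. Let $e_n$ be the standard basis of $\mathbb R^N$, indexed modulo $N$, and put

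$$b_n^{(i)}:=e_n-\sum_k\sigma_k^{(i)}e_{n+k},\qquad w_n:=\sum_{i=1}^m\sum_{k\ge0}h_k^{(i)}b_{n-k}^{(i)},\qquad B:=\max_{i,n}\|b_n^{(i)}\|.$$

We have $\langle w_n,e_{n+j}\rangle=\sum_i\big(\bar h_{-j}^{(i)}-\sum_k\sigma_k^{(i)}\bar h_{k-j}^{(i)}\big)$. Hence (3.6) gives

$$\langle w_n-w_l,\,e_n-e_l\rangle\le2m-(2m+1)=-1\qquad(n\not\equiv l).\tag{3.7}$$

The vectors $b_n^{(i)}$ are gradients of a convex function. Indeed, $\langle b_n^{(i)},e_n\rangle=1$, whereas $\langle b_l^{(i)},e_n\rangle\le0$ for $l\not\equiv n$. Mollify $\max_l\langle b_l^{(i)},\cdot\rangle$ at a small scale. This gives $\delta>0$ and convex functions $\psi^{(i)}$ with Lipschitz gradients such that $\nabla\psi^{(i)}=b_n^{(i)}$ on the closed $\delta$-ball around $e_n$.

Choose the following constants in order.

- Take $\varepsilon>0$ such that each $\varepsilon\nabla\psi^{(i)}$ is $(L^{(i)}/2)$-Lipschitz and $\mu\varepsilon mB\le\delta/2$.
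- Take $0<\eta\le\min\{\delta,1\}/2$ with $\sqrt{2+2\mu\varepsilon}-4\eta>\sqrt2$.
- Take $n_0\ge1$ with $\mu\varepsilon B\sum_i\sum_{k>n_0}h_k^{(i)}\le\eta$, and put $t_n:=3\big(3^{\max\{n_0-n,0\}}-1\big)$.
- Take $0<\varepsilon'\le\min_iL^{(i)}/2$ with $\mu\varepsilon'(1+\delta+t_0)\le\eta/m$.

On $E:=\mathbb R^N\times\mathbb R$, define

$$f^{(i)}(\xi,t):=\varepsilon\psi^{(i)}(\xi)+\tfrac{\varepsilon'}2\big(\|\xi\|^2+t^2\big),\qquad x_n:=(e_n,t_n)\quad(n\ge0).$$

Each $f^{(i)}$ is strongly convex with an $L^{(i)}$-Lipschitz gradient. The last coordinate serves only to bridge the time during which the memories fill up.

Feed this prescribed sequence to users $1,\dots,m$. We claim that

$$\Big\|x_n^{(i)}-\Big(e_n-\mu\varepsilon\sum_{i'\le i}\sum_{k=0}^nh_k^{(i')}b_{n-k}^{(i')},\ t_n\Big)\Big\|\le\frac{i\eta}m\qquad(n\ge0).\tag{3.8}$$

If this holds for $i-1$, then $\|x_n^{(i-1)}-x_n\|\le\delta$ for all $n$. Thus $\psi^{(i)}$ contributes exactly the gradients $b_n^{(i)}$, and the quadratic term moves the point by at most $\eta/m$. This proves (3.8) by induction.

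Put $a_n:=x_n^{(m)}$. We check that $a_n\mapsto x_{n+1}$ is well defined and has a Lipschitz constant less than $1$. Let $n<l$.

- If $n\ge n_0$ and $n\equiv l$, then $x_{n+1}=x_{l+1}$.
- If $n\ge n_0$ and $n\not\equiv l$, then $\|x_{n+1}-x_{l+1}\|=\sqrt2$. By (3.8), $a_n$ is within $2\eta$ of $(e_n-\mu\varepsilon w_n,0)$, and likewise for $a_l$. By (3.7), $\|a_n-a_l\|\ge\sqrt{2+2\mu\varepsilon}-4\eta$.
- If $n<n_0$, then $d:=t_n-t_l\ge6$ and $0\le t_{n+1}-t_{l+1}\le d/3$. Hence $\|x_{n+1}-x_{l+1}\|\le\sqrt2+d/3\le2d/3$, whereas $\|a_n-a_l\|\ge d-2\eta\ge5d/6$.

By Proposition 2.2, this mapping extends to a strict contraction $S$ of $E$. The ring closed by $S$ generates exactly the sequence $(x_n)$, which eventually cycles through $N\ge2$ distinct points. □

## 4. Incremental and Broadcast Algorithms with Nonvanishing Conjugate Gradient Parameters

Geometric weights satisfy (3.2) with $p_1=1$, whatever their ratio. This suggests that (1.2) should tolerate conjugate gradient parameters that differ between users and approach or equal $1$. We now prove this for diminishing step sizes, with which the algorithms solve (1.1) exactly.

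Let $X\subset H$ be a closed convex set containing a solution $x^\star$ of (1.1), such as $H$ itself or a large ball. Let $P_X$ be the projection onto $X$.

**Algorithm 4.1** (Fixed Point Optimization Algorithm with Long Memory).

Step 0. Fix $x_0\in H$ and put $n:=0$. User $i$ chooses $x^{(i)}\in H$, $(\beta_n^{(i)})\subset[0,1]$, and $d_{-1}^{(i)}\in-\partial f^{(i)}(x^{(i)})$, and puts $s_{-1}^{(i)}:=1$.

Step 1. In the *incremental* version, user $i$ receives $z_n^{(i)}:=x_n^{(i-1)}$, where $x_n^{(0)}:=x_n$. In the *broadcast* version, it receives $z_n^{(i)}:=x_n$. It takes $g_n^{(i)}\in\partial f^{(i)}(z_n^{(i)})$ and computes

$$\begin{cases}d_n^{(i)}:=-g_n^{(i)}+\beta_n^{(i)}d_{n-1}^{(i)},\qquad s_n^{(i)}:=1+\beta_n^{(i)}s_{n-1}^{(i)},\qquad\lambda_n^{(i)}:=\mu_n/s_n^{(i)},\\ y_n^{(i)}:=P_X\big(T^{(i)}(z_n^{(i)}+\lambda_n^{(i)}d_n^{(i)})\big),\\ x_n^{(i)}:=\alpha_nx^{(i)}+(1-\alpha_n)y_n^{(i)}.\end{cases}$$

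Step 2. Set $x_{n+1}:=x_n^{(K)}$ in the incremental version and $x_{n+1}:=\frac1K\sum_ix_n^{(i)}$ in the broadcast version. Increase $n$ by one and return to Step 1.

For $X=H$ and common parameters, these are the recursions of [8]. The number $s_n^{(i)}$ is the total weight of the gradients stored in $d_n^{(i)}$.

**Assumption 4.1.** *We have $\mu_n=\mu_0(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$, where $\mu_0>0$ and $0<a<b\le1$. For each $i\in I$:*

(C1) $\limsup_n\big(s_{n-1}^{(i)}-s_n^{(i)}\big)\le0$.

(C2) *Either $f^{(i)}$ has a Lipschitz gradient, or $n^2\mu_n/(s_n^{(i)})^2\to0$.*

(C3) *The sequence $(y_n^{(i)})$ is bounded.*

Every monotone sequence $(\beta_n^{(i)})\subset[0,1]$ satisfies (C1). If it is nondecreasing, then so is $(s_n^{(i)})$, by induction. Otherwise it has a limit $\beta<1$, and $s_n^{(i)}\to1/(1-\beta)$.

For $\beta_n^{(i)}\equiv1$ we have $s_n^{(i)}=n+2$, so (C2) holds without smoothness. Condition (C3) is the boundedness assumption of [8], and it is automatic when $X$ is bounded.

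**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, both versions of Algorithm 4.1 satisfy*

$$f(x_n)\to f^\star,\qquad\|x_n-T^{(i)}(x_n)\|\to0,\qquad\|x_n^{(i)}-x_n\|\to0\quad(i\in I).$$

*Every weak cluster point of $(x_n)$ solves (1.1). If the solution is unique, all the sequences $(x_n^{(i)})$ converge weakly to it. If $f$ is strongly convex, they converge strongly.*

### 4.1. Proof of Theorem 4.1

All inequalities below are asserted for large $n$. Put $\eta_n:=\mu_{n-1}-\mu_n$. Then

$$\eta_n\sim\frac{a\mu_n}n,\qquad\frac{\eta_{n-1}}{\eta_n}=1+\frac{1+a+o(1)}n.\tag{4.1}$$

Fix $c$ with $1+a<c<\min\{1+2a,2\}$, and write $\Delta q_n:=q_n-q_{n-1}$ for any sequence $q$.

Let $\varphi_{-1}^{(i)}(x):=f^{(i)}(x^{(i)})-\langle d_{-1}^{(i)},x-x^{(i)}\rangle$, and define

$$\varphi_n^{(i)}(x):=\Big(1-\frac1{s_n^{(i)}}\Big)\varphi_{n-1}^{(i)}(x)+\frac1{s_n^{(i)}}\Big(f^{(i)}(z_n^{(i)})+\langle g_n^{(i)},x-z_n^{(i)}\rangle\Big).$$

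Each $\varphi_n^{(i)}$ is an affine minorant of $f^{(i)}$ with gradient $v_n^{(i)}:=-d_n^{(i)}/s_n^{(i)}$. Put

$$u_n^{(i)}:=z_n^{(i)}-\mu_nv_n^{(i)},\qquad w_n^{(i)}:=\varphi_n^{(i)}(z_n^{(i)}),\qquad W_n:=\sum_iw_n^{(i)}-f^\star.$$

By (C3) and (A2), the iterates and their subgradients are bounded. Hence $v_n^{(i)}$, $u_n^{(i)}$, and $W_n$ are bounded too.

**Lemma 4.1.** *For each $i$ there are numbers $B_n^{(i)}\ge2\eta_n\big(f^{(i)}(z_n^{(i)})-w_n^{(i)}\big)\ge0$ such that*

$$\Big(1-\frac c{n+1}\Big)^{-1}\|\Delta x_n^{(i)}\|^2+B_n^{(i)}\le\|\Delta z_n^{(i)}\|^2+\Big(1-\frac cn\Big)B_{n-1}^{(i)}+2\eta_n\Delta w_n^{(i)}+o\Big(\frac{\eta_n}n\Big).$$

*Proof.* We omit the index $i$, except on $f^{(i)}$, $x^{(i)}$, and $x_n^{(i)}$. Put $D_n:=(\varphi_n-\varphi_{n-1})(z_n)$. By definition,

$$(f^{(i)}-\varphi_{n-1})(z_n)=s_nD_n\ge0,\qquad f^{(i)}(z_n)-w_n=(s_n-1)D_n.$$

The vector $g_n-v_{n-1}=s_n\Delta v_n$ is a subgradient of $f^{(i)}-\varphi_{n-1}$ at $z_n$. Testing it at $z_{n-1}$ gives

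$$\langle\Delta v_n,\Delta z_n\rangle\ge D_n-\frac{s_{n-1}-1}{s_n}D_{n-1}.$$

Since $\varphi_{n-1}$ is affine, we also have $\langle v_{n-1},\Delta z_n\rangle=\Delta w_n-D_n$. Expanding the square of $\Delta u_n=\Delta z_n-\mu_n\Delta v_n+\eta_nv_{n-1}$ therefore yields

$$\begin{aligned}\|\Delta u_n\|^2+2\mu_{n-1}D_n\le{}&\|\Delta z_n\|^2+2\mu_n\frac{s_{n-1}-1}{s_n}D_{n-1}+2\eta_n\Delta w_n\\&+2\mu_n^2\|\Delta v_n\|^2+O(\eta_n^2),\end{aligned}\tag{4.2}$$

where $\eta_n^2=o(\eta_n/n)$.

If $\nabla f^{(i)}$ is $L$-Lipschitz, then Proposition 2.1(iii), applied to $f^{(i)}-\varphi_{n-1}$, gives $\|\Delta v_n\|^2\le2LD_n/s_n$. Otherwise put $L:=0$, and note that (C2) gives $\mu_n^2\|\Delta v_n\|^2=O(\mu_n^2/s_n^2)=o(\eta_n/n)$. In both cases, define

$$B_n:=2\mu_{n-1}\big(1-2L\mu_n/s_n\big)D_n.$$

Since $s_n\le n+2$ and $a<1$, (4.1) gives $B_n\ge2\eta_n(s_n-1)D_n$, as required. Using $\mu_n\le\mu_{n-1}$ in (4.2), we obtain

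$$\|\Delta u_n\|^2+B_n\le\|\Delta z_n\|^2+\rho_nB_{n-1}+2\eta_n\Delta w_n+o(\eta_n/n),\tag{4.3}$$

where

$$\rho_n:=\frac{\mu_n}{\mu_{n-2}}\cdot\frac{s_{n-1}-1}{s_n}\cdot\Big(1-\frac{2L\mu_{n-1}}{s_{n-1}}\Big)^{-1}.$$

The first factor is $1-(2a+o(1))/n$. By (C1), the second is at most $1-(1-o(1))/s_n$. The third is $1+o(1)/s_n$, because $s_n\le2s_{n-1}$. Using $s_n\le n+2$ again, we conclude that

$$\rho_n\le1-\frac{1+2a-o(1)}n\le1-\frac cn.$$

Finally, $\Delta x_n^{(i)}=(1-\alpha_n)\Delta y_n+(\Delta\alpha_n)(x^{(i)}-y_{n-1})$. Here $\|\Delta y_n\|\le\|\Delta u_n\|$ and $\Delta\alpha_n=O(\alpha_n/n)$. For $0<\varepsilon<2-c$, Young's inequality gives

$$\begin{aligned}\|\Delta x_n^{(i)}\|^2&\le(1+\varepsilon\alpha_n)(1-\alpha_n)^2\|\Delta u_n\|^2+O(\alpha_n/n^2)\\&\le\Big(1-\frac c{n+1}\Big)\|\Delta u_n\|^2+o(\eta_n/n).\end{aligned}$$

The last line uses $1/(n+1)\le\alpha_n=o(\mu_n)$. Combining it with (4.3) proves the lemma. □

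**Lemma 4.2.** *There exist $\delta>0$ and numbers $V_n\ge0$ such that*

$$\|x_{n+1}-x_n\|^2\le2\eta_nV_n,\qquad\sum_if^{(i)}(z_n^{(i)})-f^\star\le W_n+V_n,\tag{4.4}$$

*and such that $U_n:=V_n-W_n$ satisfies*

$$U_n\le U_{n-1}-\frac\delta nV_{n-1}+o\Big(\frac1n\Big).\tag{4.5}$$

*Proof.* Put $\kappa:=1$ in the incremental version and $\kappa:=K$ in the broadcast version. Define $V_n$ by

$$2\eta_nV_n:=\kappa\Big(1-\frac c{n+1}\Big)^{-1}\|x_{n+1}-x_n\|^2+\sum_iB_n^{(i)}.$$

Then (4.4) follows from the lower bound on $B_n^{(i)}$.

Sum the inequality of Lemma 4.1 over $i$. In the incremental version, $\Delta z_n^{(i+1)}=\Delta x_n^{(i)}$, so the intermediate terms on the right are absorbed by those on the left. In the broadcast version, use $K\|x_{n+1}-x_n\|^2\le\sum_i\|\Delta x_n^{(i)}\|^2$. In both versions,

$$2\eta_nV_n\le(1-c/n)\,2\eta_{n-1}V_{n-1}+2\eta_n\Delta W_n+o(\eta_n/n).$$

Divide by $2\eta_n$ and apply (4.1). This gives (4.5) for any $\delta\in(0,c-1-a)$. □

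*Proof of Theorem 4.1.* Since $(W_n)$ is bounded, (4.5) gives $U_n\le(1-\delta/n)U_{n-1}+O(1/n)$. By Proposition 2.3, $(V_n)$ is bounded. Since $n\mu_n\to\infty$, (4.4) yields

$$\|x_{n+1}-x_n\|=O\big(\sqrt{\mu_n/n}\big)=o(\mu_n).\tag{4.6}$$

Put $R_n^{(i)}:=\|u_n^{(i)}-T^{(i)}u_n^{(i)}\|^2+\|T^{(i)}u_n^{(i)}-y_n^{(i)}\|^2$. Firm nonexpansivity of $T^{(i)}$ and $P_X$ gives

$$\|y_n^{(i)}-x^\star\|^2\le\|u_n^{(i)}-x^\star\|^2-R_n^{(i)}.$$

Moreover, $\langle v_n^{(i)},z_n^{(i)}-x^\star\rangle=w_n^{(i)}-\varphi_n^{(i)}(x^\star)\ge w_n^{(i)}-f^{(i)}(x^\star)$. Hence

$$R_n^{(i)}+2\mu_n\big(w_n^{(i)}-f^{(i)}(x^\star)\big)\le\|z_n^{(i)}-x^\star\|^2-\|x_n^{(i)}-x^\star\|^2+O(\alpha_n+\mu_n^2).$$

Summing over $i$ and using (4.6), we obtain

$$\sum_iR_n^{(i)}+2\mu_nW_n\le\kappa\big(\|x_n-x^\star\|^2-\|x_{n+1}-x^\star\|^2\big)+o(\mu_n)=o(\mu_n).$$

Thus $\limsup W_n\le0$ and $R_n^{(i)}\to0$. Since $\mu_n,\alpha_n\to0$, the latter gives $\|x_n^{(i)}-z_n^{(i)}\|\to0$. Consequently, $z_n^{(i)}$, $u_n^{(i)}$, and $x_n^{(i)}$ all differ from $x_n$ by $o(1)$, and $\|x_n-T^{(i)}x_n\|\to0$.

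By demiclosedness, every weak cluster point of $(x_n)$ is feasible. Weak lower semicontinuity then gives $\liminf f(x_n)\ge f^\star$. By (4.4) and (A2),

$$f(x_n)-f^\star\le W_n+V_n+o(1).\tag{4.7}$$

It follows that $-W_n\le V_n+o(1)$, that is, $U_n\le2V_n+o(1)$. Substituting this into (4.5) gives

$$U_n\le\Big(1-\frac\delta{2n}\Big)U_{n-1}+o\Big(\frac1n\Big).$$

Proposition 2.3 now shows that $\limsup U_n\le0$. Therefore $V_n=U_n+W_n\to0$, and (4.7) gives $f(x_n)\to f^\star$.

Every weak cluster point is thus a solution, and uniqueness implies weak convergence. If $f$ is $\sigma$-strongly convex and $g\in\partial f(x^\star)$, then

$$\tfrac\sigma2\|x_n-x^\star\|^2\le f(x_n)-f^\star-\langle g,x_n-x^\star\rangle\to0.\qquad\square$$

### 4.2. Analysis of the algorithm without anchors

With $\beta_n\to0$ and a smooth strongly convex objective, the centralized method of [9] converges without an anchor. With unlimited memory this can fail. Our example is a slowly moving orbit in the spirit of Genel and Lindenstrauss [5]; see [4] for a related construction with Gaussian kernels.

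**Proposition 4.1.** *Let $3/4<a<1$, $\mu_n=\mu_0(n+1)^{-a}$, $K=1$, $X=H=L^2(\mathbb R)$, $x^{(1)}=0$, and $\beta_n\equiv1$. There exist $\sigma>0$, a point $x_0$, and a firmly nonexpansive $T$ with $T0=0$ such that Algorithm 4.1, with $\alpha_n\equiv0$ and $f=\frac\sigma2\|\cdot\|^2$, satisfies $1\le\|x_n\|\le2$ for all $n$. In particular, $f(x_n)\not\to f^\star=0$.*

*Proof.* Let $\xi(\theta)$ be the function $s\mapsto(4/\pi)^{1/4}e^{-2(s-\theta)^2}$. Then $\langle\xi(\theta_1),\xi(\theta_2)\rangle=e^{-(\theta_1-\theta_2)^2}$, and $\xi'$ and $\xi''$ are bounded. Put $\varepsilon:=\frac23(a-\frac34)$. For $t\ge1$, define

$$r(t):=1+t^{-\varepsilon},\qquad\theta(t):=t^{1/2-\varepsilon},\qquad x(t):=r(t)\,\xi(\theta(t)).$$

Differentiation gives $\|x'\|\le C\theta'$ and $\|x''\|\le C(\theta')^2$.

Let $x_n:=x(t_0+n)$, with $t_0\ge1$ to be chosen. For $k<n$, write $t:=t_0+k$, $\bar t:=t_0+n$, and $\tau:=\min\{1,\theta(\bar t)-\theta(t)\}$. Put

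$$A:=x_{n+1}-x_{k+1},\qquad A':=(x_n-x_{n+1})-(x_k-x_{k+1}).$$

The derivative bounds and the concavity of $\theta$ give $\|A\|\le C\tau$ and $\|A'\|\le C\theta'(t)\tau$. Furthermore,

$$\|x_n-x_k\|^2=(r(t)-r(\bar t))^2+2r(t)r(\bar t)\big(1-e^{-(\theta(\bar t)-\theta(t))^2}\big).$$

Since $r$ is convex and decreasing and $\theta$ is concave, no factor on the right increases when $t$ and $\bar t$ both increase by $1$. Keeping only the decrease of $r(t)$ in the second term, we get $\|x_n-x_k\|^2-\|A\|^2\ge c_1t^{-1-\varepsilon}\tau^2$ with $c_1>0$.

These constants do not depend on $t_0$, and $\theta'(t)^2=O(t^{-1-2\varepsilon})$. For a large fixed $t_0$, there is therefore $c_2>0$ with

$$\begin{aligned}2\langle A,A'\rangle&=\|x_n-x_k\|^2-\|A\|^2-\|A'\|^2\ge c_2t^{-1-\varepsilon}\tau^2,\\ 2\langle x_{k+1},x_k-x_{k+1}\rangle&=r(t)^2-r(t+1)^2-\|x_k-x_{k+1}\|^2\ge c_2t^{-1-\varepsilon}.\end{aligned}\tag{4.8}$$

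From now on, constants may depend on $t_0$. Put $q_n:=\frac{\mu_n}{n+2}\sum_{l=0}^nx_l$. By concavity of $\theta$,

$$\Big\|\sum_{l=0}^nx_l\Big\|^2\le4(n+1)\sum_{j\in\mathbb Z}e^{-j^2\theta'(\bar t)^2}\le C\bar t^{\,3/2+\varepsilon}.$$

Since $a=\frac34+\frac32\varepsilon$, this gives $\|q_n\|\le C\bar t^{\,-1-\varepsilon}$. Since $a\ge\frac12+2\varepsilon$, we also have

$$\|q_{k+1}-q_k\|\le Ct^{-1-a}\le C't^{-1-\varepsilon}\big(\theta(t+1)-\theta(t)\big).$$

Together these bounds give $\|q_n-q_k\|\le Ct^{-1-\varepsilon}\tau$. By (4.8), for a sufficiently small $\sigma>0$ and all $k<n$,

$$\langle A,\,A'-\sigma(q_n-q_k)\rangle\ge0,\qquad\langle x_{k+1},\,x_k-\sigma q_k-x_{k+1}\rangle\ge0.$$

These inequalities say that the assignment $x_n-\sigma q_n\mapsto x_{n+1}$, $0\mapsto0$ is well defined and firmly nonexpansive. Let $T$ be an extension from Proposition 2.2. Since $\lambda_nd_n=-\sigma q_n$, the algorithm generates $(x_n)$. □

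## 5. Examples

In this section, a step size is *safe* for given memories if Algorithm 3.1 converges for all data satisfying Assumptions 2.1 and 3.1 with $L^{(i)}=L$, with any number of additional memoryless users. A memory is *convex* if $2h_k\le h_{k-1}+h_{k+1}$ for all $k\ge1$. Convex memories are always compatible, with $p_1=1$.

**Example 5.1** (conjugate gradient directions). A constant $\beta\in[0,1)$, with $d_{-1}=0$, corresponds to $h_k=(1-\beta)\beta^k$ and $\lambda=(1-\beta)\mu$. This memory is convex. Since $1/\hat h=(1-\beta e^{-\mathrm i\omega})/(1-\beta)$, we have $\Lambda(h)=2$. The heavy-ball range $\lambda L<2(1-\beta)$ of [6] is therefore safe, even when each user has its own $\beta$, and the constant $2$ cannot be increased.

**Corollary 5.1.** *A memory is compatible with the conjugate gradient memory for every $\beta\in[0,1)$ if and only if it is convex.*

*Proof.* Only necessity remains. For the conjugate gradient memory, (3.2) at $k=1$ gives $2\beta\le p_1+\beta^2$, so that

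$$p_1\ge1-(1-\beta)^2.\tag{5.1}$$

A memory $h$ satisfying (3.2) for the same $p$ has $2h_k\le h_{k-1}+h_{k+1}+(1-\beta)^2$. Let $\beta\to1$. □

**Example 5.2** (two gradients). For $(h_0,h_1)=(1-t,t)$, condition (3.2) reads $2t\le p_1(1-t)$. It can be met exactly when $t\le1/3$. In that case $1/\hat h$ lies on the circle with diameter $[1,1/(1-2t)]$, so $\Lambda(h)=2$. The safe step-size threshold thus drops from $2/L$ to $0$ as $t$ passes $1/3$.

**Example 5.3** (windows). Let $\tau\ge2$. The plain average of the last $\tau$ gradients violates Lemma 3.1(i), so it has no safe step size.

The linearly fading memory $h_k=2(\tau-k)/(\tau(\tau+1))$, $0\le k\le\tau$, is convex. At $\omega=2\pi/\tau$ it satisfies $1/\hat h=(1-e^{-\mathrm i\omega})/h_0$. Hence

$$\frac2{\tau+1}\le\Lambda(h)\le2(\tau+1)\sin^2\frac\pi\tau.$$

Its threshold is of order $1/\tau$, whereas the threshold in Example 5.1 does not depend on the length of the memory.

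**Example 5.4** (safe separately, unsafe together). The memory $(h_0,h_1,h_2)=(\frac34,0,\frac14)$ satisfies (3.2) exactly when $p_2\ge2/3$. As in Example 5.2, it has $\Lambda(h)=2$. By (5.1), the conjugate gradient memory with $\beta=1/2$ requires $p_1\ge3/4$.

Each of these memories alone is safe for all $\mu<2/L$. If one user adopts the first and another user adopts the second, no step size is safe.

## 6. Conclusion and Future Work

For the constant-step incremental method under Assumptions 2.1 and 3.1, the users can keep their memories on rings of every size exactly when those memories are subharmonic for a common symmetric random walk. The step-size threshold is then $\min_i\Lambda(h^{(i)})/L^{(i)}$. Conjugate gradient directions pass this test because their weights are convex. With anchors, bounded iterates, and normalized power-law step sizes, their parameters can be arbitrary private monotone sequences in $[0,1]$.

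We have not treated the boundary case $\mu L^{(i)}=\Lambda(h^{(i)})$, memories with negative weights, or the best step size for incompatible memories on a ring of fixed size. We also do not know whether Theorem 4.1 holds without (C1), which excludes repeated restarts of a long memory.
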